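# Exact Selective Inference for Gaussian-Kernel Spectral Clustering in Expected Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A test comparing two clusters must account for how those clusters were found. Nakamura (2026) did this exactly for spectral clustering when the graph takes finitely many values along the selective perturbation path, and left smooth kernels open.

We remove the finite-state hypothesis. The selection set is a finite union of intervals for every affinity built from arithmetic, comparisons and exponentials. For the Gaussian (RBF) kernel with a fixed number of clusters, we also give a deterministic algorithm that certifies $b$ bits of the exact selective $p$-value. Its expected bit complexity is polynomial in $b$, the sample size, the dimension and the scale of the data. The result covers the unnormalized, random-walk and row-normalized symmetric Laplacians, and needs no eigengap assumption, randomization or additional conditioning. For the first two Laplacians, the exact number of breakpoints on a bounded part of the path is also polynomial with high probability. The main step is an anti-concentration theorem for the leading eigengaps and all rounding comparisons.

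## 1. Introduction

Clusters are chosen because they look different, so an ordinary two-sample test between them rejects too often. Gao, Bien and Witten (2024) corrected this by conditioning on the selected clusters. Their $p$-value is a $\chi$ tail probability, truncated to the points of a line at which the clustering returns the tested pair. They computed that set for hierarchical clustering, and Chen and Witten (2023) treated $k$-means by conditioning on its iterates.

Nakamura (2026) reached spectral clustering through a finite-state theorem: if the graph along the line is determined by the signs of finitely many polynomials, then the selection set is a finite union of intervals. This covers unweighted $\varepsilon$-graphs and nearest-neighbor graphs. It excludes the Gaussian kernel of Ng, Jordan and Weiss (2002), for which the eigenvectors move continuously and the selection boundaries are transcendental. Smooth kernels and end-to-end numerical certification are both left open there.

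General-purpose methods do not settle these questions. The exact framework of Katsuoka et al. (2026) requires rational arithmetic, which rules out exponentials and exact eigenvectors. Importance sampling (Gao et al., 2024) and adaptive grids (Shiraishi et al., 2024) approximate the $p$-value, without a cost guarantee polynomial in the number of correct bits. The Markov-chain test of Chen and Gao (2026) is valid for arbitrary clustering algorithms, but it is randomized and does not compute the selection set.

**Contributions.**

1. **Finiteness without finite states.** Theorem 1 extends the finite-union conclusion to smooth affinities. It is a short consequence of o-minimality and gives no useful complexity bound.
2. **Certified inference in polynomial time.** Theorem 2, our main result, computes the Gaussian-kernel $p$-value to any precision and decides the exact level-$\alpha$ test. For two Laplacians it also bounds the exact number of breakpoints.
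3. **Anti-concentration.** Theorem 3 shows that polynomially many bits resolve every decision of the pipeline, outside a set of exponentially small volume.

Several ingredients have precedents. Bounding a $p$-value from a partly resolved line follows Shiraishi et al. (2023). Balcan, Nguyen and Sharma (2024) use the tameness of exponential functions for parameter tuning. Emmrich (2023) uses Galois groups to show that eigenvector minors do not vanish. Kayal and Saha (2012) use Wronskians for sums of square roots of polynomials. Our running-time guarantee is a smoothed analysis in the sense of Spielman and Teng (2004).

## 2. Setup and selective test

**Model.** The rows of $X\in\mathbb R^{n\times d}$ are independent, with $x_i\sim N(\mu_i,\sigma^2I_d)$ and $\sigma$ known. The bandwidth $h$ is fixed, and we choose units in which $2h^2=1$. Thus
$$W_{ij}=e^{-\|x_i-x_j\|^2}\ (i\ne j),\qquad W_{ii}=0,\qquad D=\operatorname{diag}(W\mathbf 1),\qquad L=D-W.$$

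**Spectral embedding.** Put $M=I$ for the unnormalized Laplacian, and $M=D$ for $L_{\rm rw}$ and $L_{\rm sym}$. Let $L\psi_k=\lambda_kM\psi_k$, with $M$-orthonormal $\psi_k$ and $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. The output is declared invalid if $\lambda_K=\lambda_{K+1}$. Otherwise set $P=\sum_{k\le K}\psi_k\psi_k^\top$. The embedded points $y_1,\dots,y_n\in\mathbb R^K$ have Gram matrix
$$G=P\quad(L,\ L_{\rm rw}),\qquad\quad G_{ij}=P_{ij}/\sqrt{P_{ii}P_{jj}}\quad(L_{\rm sym}\text{ with row normalization}).$$

**Rounding.** Lloyd's algorithm starts from $K$ rows with distinct, prespecified indices and runs for at most $J$ iterations. Ties go to the smallest label, and an empty cluster keeps its center. Call the output $\mathcal C(X)$.

Every center is the mean $\bar y_A$ over a nonempty index set $A$. Two centers with the same index set tie automatically. Every other comparison is the sign of some
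$$f_{iAB}=\|y_i-\bar y_A\|^2-\|y_i-\bar y_B\|^2=u^\top Gv,\qquad A\ne B,\tag{1}$$
where $u=\mathbf 1_B/|B|-\mathbf 1_A/|A|$ and $v=2e_i-\mathbf 1_A/|A|-\mathbf 1_B/|B|$. Both vectors are nonzero and orthogonal to $\mathbf 1$.

**Perturbation path.** For disjoint nonempty sets $C_a,C_b$, let $\nu=\mathbf 1_{C_a}/|C_a|-\mathbf 1_{C_b}/|C_b|$. We test $H_0:\nu^\top\mu=0$ using $T=\|X^\top\nu\|$. With $\pi=X^\top\nu/T$, the path is
$$X'(\phi)=X+\frac{\phi-T}{\|\nu\|^2}\,\nu\pi^\top,\qquad\phi\ge0.$$

**Selective $p$-value.** A deterministic rule $\mathcal A$ maps a partition to the pairs to be tested, and an invalid output to no pairs. Let $\Gamma$ be the law of $\sigma\|\nu\|\chi_d$, and define
$$S=\{\phi\ge0:\{C_a,C_b\}\in\mathcal A(\mathcal C(X'(\phi)))\},\qquad p=\frac{\Gamma(S\cap[T,\infty))}{\Gamma(S)}.\tag{2}$$
For a fixed pair under $H_0$, the statistic $T$ has law $\Gamma$ and is independent of the path $X'(\cdot)$. The pair is selected exactly when $T\in S$. Hence $p$ is uniform given selection (Gao et al., 2024, Theorem 1; Nakamura, 2026).

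**Conventions.** Intervals may be single points. We write $\|\cdot\|_\infty$ for the largest absolute entry and $B_R=[-R,R]^{n\times d}$. The notation $\operatorname{poly}(\cdot)$ denotes a polynomial bound whose degree and coefficients depend only on $K$. Algorithms read binary digits of $X$ and $\sigma$ on demand, and time is counted in bit operations.

## 3. Tractability without finite states

A map is *definable* if its graph is described by a first-order formula over the reals using real constants, $+$, $\times$, $<$ and $\exp$.

**Theorem 1 (Definable selectors).** Consider any affinity for which $\phi\mapsto W(X'(\phi))$ is definable, and any clustering that is a semialgebraic function of $W$. Then $[0,\infty)$ splits into finitely many intervals on which the clustering is constant. In particular, $S$ is a finite union of intervals. This applies to the three pipelines of Section 2 for every $X$ with $T>0$.

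Polynomial finite-state selectors are a special case, since any function on a finite set of graphs is semialgebraic. Laplace kernels, kernel-weighted nearest-neighbor graphs, and median or locally scaled bandwidths are also covered.

**Theorem 2 (Gaussian kernel).** Fix $K\ge2$. Let $d\ge2$ and $n\ge\max(7,K+1)$, and let $\Lambda\ge2$ satisfy $\Lambda^{-1}\le\sigma\le\Lambda$ and $\|\mu\|_\infty\le\Lambda$. Suppose $\mathcal A$ is computable in polynomial time. For every $s\ge1$, with probability at least $1-2^{-s}$, the following hold for all selected pairs, whether or not $H_0$ is true.

**(a)** For each of the three Laplacians and every integer $b\ge1$, Algorithm 1 halts in time $\operatorname{poly}(n,d,J,\Lambda,b,s)$. It returns an interval of length at most $2^{-b}$ containing $p$, and finite unions of intervals $S^\pm$ with
$$S^-\subseteq S\subseteq S^+,\qquad\Gamma(S^+\setminus S^-)\le2^{-b}\,\Gamma(S).$$

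**(b)** For each of the three Laplacians and a fixed rational $\alpha\in(0,1)$, the exact decision $\mathbb 1\{p\le\alpha\}$ is computed in time $\operatorname{poly}(n,d,J,\Lambda,s)$.

**(c)** For $L$ and $L_{\rm rw}$, every $R\ge1$ and every $X^1$ with $\|X^1-X\|_\infty\le R$, the segment from $X$ to $X^1$ splits into $\operatorname{poly}(n,d,\Lambda,R,s)$ intervals on which $\mathcal C$ is constant. In particular, $S\cap[0,R]$ has $\operatorname{poly}(n,d,\Lambda,R,s)$ components.

The algorithms do not take $s$ as input. Summing the tail bounds over $s$ shows that they halt almost surely, in expected polynomial time. The test in (b) has selective size exactly $\alpha$.

**Definition (Margin).** Let $\kappa(X)$ be the minimum of the gaps $\lambda_{k+1}-\lambda_k$, $1\le k\le K$, and of all the numbers $|f_{iAB}|$ in (1). Set $\kappa(X)=0$ if one of these gaps vanishes.

**Theorem 3 (Anti-concentration).** Let $K,d,n$ be as in Theorem 2. For each of the three Laplacians and every $R\ge1$, there is $q=\operatorname{poly}(n,d,R)$ such that
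$$\operatorname{vol}\{X\in B_R:\kappa(X)\le2^{-qs}\}\le2^{-s}\qquad\text{for all }s\ge1.$$

All proofs appear in the supplement.

**Remark (Idea of the proof).** The $\binom n2$ weights are transcendental functions of only $nd$ coordinates, so they cannot be perturbed independently. We instead place the points on a widely spaced strip of equilateral triangles. There, $2n-3$ weights can be prescribed up to a common factor, and all the others are exponentially smaller. Choosing those weights to be integers turns algebraic non-vanishing into a quantitative lower bound at one configuration. Analyticity spreads this bound to most configurations. Row normalization introduces $n$ square roots, whose direct elimination would give exponential degree. A Wronskian removes them at polynomial cost.

## 4. A certified spectral selective test

### 4.1 Resolving the path

**Lemma 4 (Certified partition).** Given a segment $X(t)$, $0\le t\le1$, in $B_R$ and an integer $m\ge1$, one can compute in time $\operatorname{poly}(n,d,J,R,m)$ a partition of $[0,1]$ into intervals with algebraic endpoints. Each interval is either

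- *resolved*, and labeled with a partition equal to $\mathcal C(X(t))$ throughout it, or
- *unresolved*, and $\kappa(X(t))\le2^{-m}$ throughout it.

Applied to a constant segment, the lemma also certifies the observed clustering.

Suppose $S^-\subseteq S\subseteq S^-\cup Z$ and $\Gamma(S^-)>0$. Passing from $S^-$ to $S$ adds some $x$ to the numerator of (2) and some $y$ to its denominator, where $0\le x\le y\le\Gamma(Z)$. Therefore
$$\left|p-\frac{\Gamma(S^-\cap[T,\infty))}{\Gamma(S^-)}\right|\le\frac{\Gamma(Z)}{\Gamma(S^-)}.\tag{3}$$

**Algorithm 1.** The input is $X$, $\sigma$, a selected pair, and $b$. For $m=1,2,4,\dots$:

1. Put $\phi_m=\sigma\|\nu\|(\sqrt d+\sqrt{2m})$ and apply Lemma 4 to $X'(t\phi_m)$.
2. Let $S^-$ be the union of the resolved $\phi$-intervals on which the pair is selected.
3. Let $Z$ be the union of the unresolved intervals and $(\phi_m,\infty)$. Put $S^+=S^-\cup Z$.
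4. Compute the three masses in (3), each with error at most $2^{-m}$.
5. Stop if these estimates prove that $\Gamma(Z)\le2^{-b}\Gamma(S^-)$ and confine $p$, through (3), to an interval of length at most $2^{-b}$.

The output is correct on every input for which the algorithm halts. Probability enters only in the running time.

### 4.2 Feature-wise selective inference

Nakamura's test for feature $j$ uses the statistic $T_j=\nu^\top X_{\cdot j}$, the path $X+(\phi-T_j)\nu e_j^\top/\|\nu\|^2$ for $\phi\in\mathbb R$, and the law $\Gamma=N(0,\sigma^2\|\nu\|^2)$. Theorems 1 and 2 hold for this test, simultaneously over $j$. In the algorithm and proof, use the window $[-\phi_m,\phi_m]$ and the tail $\{|\phi|\ge|T_j|\}$, and add a union bound over the $d$ features.

## 5. Discussion

**Conditioning.** We compute the $p$-value (2) for the true Gaussian-kernel clustering of the observed data. Polynomial approximations serve only to certify its decisions. We do not condition on the Lloyd iterates or on a lower bound for the margin.

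**Assumptions and limitations.** The exponents are large, depend on $K$, and have not been optimized. We report no implementation. The quantitative results assume a fixed bandwidth and the initialization of Section 2, and validity still assumes known spherical noise. For $L_{\rm sym}$ we prove finiteness and enclosures of polynomial size, but not the exact count in Theorem 2(c).

## 6. Conclusion

Exact selective inference for spectral clustering does not require a piecewise-constant graph. For the Gaussian kernel the selection set is still a finite union of intervals, and the exact test can be carried out with full numerical certification in expected polynomial time.

---

# Supplementary Material

## S1. Expanded Proofs and Technical Details

### S1.1 Proof of Theorem 1

By Wilkie (1996), every definable subset of $\mathbb R$ is a finite union of intervals. There are finitely many possible outputs, and the set of $\phi$ producing each is definable. This proves the general statement.

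For the pipelines of Section 2, a given partition is returned exactly when there exist $\lambda_k,\psi_k$ satisfying the eigenvector equations, the ordering and gap conditions, and a finite Boolean combination of sign conditions on (1). This is semialgebraic in $W$ by the Tarski–Seidenberg theorem. ∎

### S1.2 Preliminaries

**Projectors.** Write $\Psi(\lambda)=\det(\lambda M-L)=\lambda\Theta(\lambda)$. At a simple root $\lambda$, the residue of $(\lambda M-L)^{-1}$ is $\Pi(\lambda)=\operatorname{adj}(\lambda M-L)/\Psi'(\lambda)$. For a connected graph with positive weights,
$$\Pi(\lambda_k)=\psi_k\psi_k^\top,\qquad\Pi(0)=\frac{\mathbf 1\mathbf 1^\top}{\operatorname{tr}M},\qquad\sum_{k=1}^n\psi_k\psi_k^\top=M^{-1}.\tag{S1}$$
With $\lambda_1=0$, define
$$\Delta=\prod_{k\le K}\Psi'(\lambda_k),\qquad N=\sum_{k\le K}\operatorname{adj}(\lambda_kM-L)\prod_{l\le K,\ l\ne k}\Psi'(\lambda_l).$$
Both $\Delta$ and the entries of $N$ are integer polynomials in $W,\lambda_2,\dots,\lambda_K$. When $\Delta\ne0$, the first $K$ eigenvalues are simple and $P=N/\Delta$.

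**Perturbation bounds.** Suppose the off-diagonal entries of $W$ and $\tilde W$ lie in $[\omega/2,2]$, where $\omega\le1$, and differ by at most $\eta$. Then $0\le\lambda_k\le4n$, and (S1) gives
$$1/(2n^2)\le P_{ii}\le2/\omega.\tag{S2}$$
Applying the Weyl and Davis–Kahan inequalities to $M^{-1/2}LM^{-1/2}$ gives, for an absolute constant $c$,
$$|\lambda_k-\tilde\lambda_k|\le(n/\omega)^c\eta,\qquad\|P-\tilde P\|_\infty\le\big(n/(\omega\tau)\big)^c\eta.\tag{S3}$$
The second bound assumes that both $K$th gaps are at least $\tau/4$, with $\tau\le1$. For data in $B_R$ we may take $\omega=e^{-4dR^2}$.

We also use two classical estimates.

**Lemma S1.**

(a) Let $F$ be entire on $\mathbb C^k$, and let $x_0$ be an interior point of a convex body $\mathcal K\subset\mathbb R^k$, with $F(x_0)\ne0$. Suppose $|F(x_0+z(x-x_0))|\le e^m|F(x_0)|$ for all $x\in\mathcal K$ and $|z|\le6$. For $0<\delta<1$, we have $|F|\ge(\delta/(250k))^m|F(x_0)|$ outside at most a $\delta$-fraction of $\mathcal K$.

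(b) If a smooth real function satisfies $|g^{(l)}|\ge a>0$ on an interval, with $l\ge1$, then $\{|g|\le\epsilon\}$ has measure at most $2l(\epsilon/a)^{1/l}$ in that interval.

*Proof.* (a) We use Cartan's estimate (Levin, 1980, Chapter I, Theorem 11). It states that if $g$ is holomorphic with $|g|\le e^m$ on $|z|\le2e$, $g(0)=1$, and $0<\eta\le3e/2$, then
$$\log|g|\ge-\big(2+\log(3e/2\eta)\big)m$$
on $|z|\le1$, outside discs whose radii sum to at most $4\eta$. Apply it with $\eta=\delta/(8k)$ on each segment from $x_0$ to $\partial\mathcal K$, parametrized by $t\in[0,1]$. The exceptional $t$ have measure at most $\delta/k$, and the radial density of normalized volume is $kt^{k-1}\le k$.

(b) If the set has measure greater than $\ell$, it contains $l+1$ points spaced at least $\ell/l$ apart. The modulus of their divided difference is at least $a/l!$ and at most $\epsilon(2l/\ell)^l/l!$. ∎

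### S1.3 Non-vanishing on a strip

Let $\mathcal H$ be the graph on $\{1,\dots,n\}$ with edges $\{i,j\}$ for $1\le|i-j|\le2$. In this subsection its edges carry independent complex weights $w$, and all other weights are zero.

**Lemma S2.** For $M=I$ and for $M=D$, the polynomial $\Theta$ has Galois group $\mathfrak S_{n-1}$ over $\mathbb C(w)$.

*Proof.* If specializing some variables preserves the degree and gives a separable polynomial, the specialized Galois group embeds in the original one as a permutation group. It therefore suffices to treat a connected spanning subgraph of $\mathcal H$.

We build one by repeatedly attaching vertex $m+1$ to vertex $m$ with a new weight $t$. Assume the polynomial $\Theta_m$ of the $m$-vertex graph has group $\mathfrak S_{m-1}$, so that it is irreducible. Let $\Omega_m$ be the principal minor of its matrix pencil obtained by deleting vertex $m$. Then $\Theta_m\nmid\Omega_m$. Otherwise, by (S1), generic positive weights would give $\psi_k(m)=0$ for all $k\ge2$, whereas
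$$\sum_{k\ge2}\psi_k(m)^2=1/M_{mm}-1/\operatorname{tr}M>0.$$

*Case $M=I$.* Start from a single edge. Expanding the determinant gives
$$\Theta_{m+1}=\lambda\Theta_m-t(\Theta_m+\Omega_m).$$
Connectivity gives $\Theta_{m+1}(0)\ne0$. Hence the two coefficients of this linear polynomial in $t$ are coprime.

*Case $M=D$.* Put $z=1-\lambda$ and normalize by $\det(zD-W)=(z-1)\Theta_m$. Start from the triangle with weights $a,b,c$. Its nontrivial roots solve
$$z^2+z+\frac{2abc}{(a+b)(b+c)(c+a)}=0.$$
The discriminant has a simple pole along $a+b=0$, so it is not a square and the group is $\mathfrak S_2$. Attaching a vertex gives
$$\Theta_{m+1}/t=z\Theta_m+t(z+1)\Omega_m.$$
At $z=0$, the minor $\Omega_m$ equals, up to sign, the determinant of the weighted adjacency matrix on $\{1,\dots,m-1\}$. This is not identically zero, because that graph is spanned by a matching, or by the triangle and a disjoint matching. Also $\Theta_m\nmid z+1$, since $\deg\Theta_m\ge2$. So the two coefficients are again coprime.

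In both cases Gauss's lemma shows that $\Theta_{m+1}$ is irreducible, so its group is transitive. Setting $t=0$ on the right-hand side shows that the group contains a point stabilizer $\mathfrak S_{m-1}$. It is therefore $\mathfrak S_m$. ∎

Fix a small complex ball $\mathcal V$ around a positive weight vector with simple spectrum. On $\mathcal V$ the $\lambda_k$ and $\psi_k$ are holomorphic. A *branch* is a matrix function
$$P^\Sigma=\Pi(0)+\sum_{k\in\Sigma}\Pi(\lambda_k),\qquad\Sigma\subset\{2,\dots,n\},\quad|\Sigma|=K-1.$$
Shrink $\mathcal V$ so that no $P^\Sigma_{ii}$ vanishes on it.

Let $\mathcal U$ be the nonempty Zariski-open set of weights where $\det M\ne0$, the roots are simple, and no $P^\Sigma_{ii}$ vanishes. The monodromy group of the roots over $\mathcal U$ equals the Galois group (Harris, 1979). By Lemma S2, continuation in $\mathcal U$ realizes every permutation of the nonzero roots. An identity valid on one branch thus holds on every branch.

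**Lemma S3.** On every branch $P=P^\Sigma$:

(a) $u^\top Pv\not\equiv0$ for all nonzero real $u,v\perp\mathbf 1$.

(b) $\det P_{II}\not\equiv0$ for every index set $I$ of size $K$.

(c) For $M=D$, the $r=\binom n2+1$ functions $g_\emptyset=1$ and $g_{\{i,j\}}=P_{ij}/(\sqrt{P_{ii}}\sqrt{P_{jj}})$, $i<j$, are linearly independent over $\mathbb C$.

*Proof.* (a) Suppose the function vanishes, and put $a_k=(u^\top\psi_k)(v^\top\psi_k)$. Then $a_1=0$, and every sum of $K-1$ of the functions $a_2,\dots,a_n$ vanishes. Since $1\le K-1\le n-2$, these functions are all equal, and hence all zero. So, say, $u^\top\psi_2\equiv0$. By continuation $u^\top\Pi(\lambda_k)u\equiv0$ for every $k$, which forces $u=0$.

(b) At the center of $\mathcal V$, the rows $I$ of the eigenvector matrix have rank $K$ and a nonzero first column. Extend that column to a basis of $K$ columns. This gives one branch on which the determinant is nonzero, which suffices.

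(c) First, $P_{ij}\not\equiv0$ for $i\ne j$. Otherwise, as in (a), the products $\psi_k(i)\psi_k(j)$ for $k\ge2$ share a value $a$, with $1/\operatorname{tr}M+(K-1)a=0$. But (S1) gives $1/\operatorname{tr}M+(n-1)a=0$, a contradiction.

Now take a nontrivial relation $\sum c_eg_e=0$ of minimal support. Continuation changes the square roots only by signs, so the supports of relations are the same on all branches, at all points of $\mathcal U$. Our support contains two distinct indices $e,e'$.

The graph $\mathcal H$ has the Hamiltonian cycle $1,3,5,\dots,6,4,2,1$. Pick $x\in e\triangle e'$, with successors $x',x''$ on this cycle. One of the arcs $\{x',x''\}$ and $\{x,x',x''\}$ meets $e\triangle e'$ in an odd number of vertices. Call it $Y$.

Give weight $1$ to the cycle edges inside $Y$ or inside $Y^c$, and weight $0$ to all other edges. This produces two paths, each with simple spectrum. The root $0$ is double, and all other roots have multiplicity at most two. Since $n\ge7$, the paths have different sizes, so some root is simple. We can therefore choose a contour enclosing $0$ and enclosing exactly $K$ roots, counted with multiplicity. Put
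$$P=\frac1{2\pi\mathrm i}\oint(\lambda D-L)^{-1}\,d\lambda.$$
Every $P_{ii}$ is positive.

Multiply the weights inside $Y$ by $e^{\mathrm i\theta}$, for $0\le\theta\le2\pi$. The roots do not move. The entry $P_{ii}$ is multiplied by $e^{-\mathrm i\theta}$ for $i\in Y$ and is constant otherwise. The complement of $\mathcal U$ has real codimension at least two, so we may perturb this loop slightly into $\mathcal U$. The winding numbers of the $P_{ii}$ are unchanged.

Along the perturbed loop, $P$ is a continued branch that returns to itself, and $\sqrt{P_{ii}}$ changes sign exactly for $i\in Y$. So each $g_e$ is multiplied by $(-1)^{|e\cap Y|}$. Adding the continued relation to the original cancels exactly one of $e,e'$. This contradicts minimality. ∎

### S1.4 From the strip to the Gaussian kernel

A *jet* $\mathbf W=(W_{ij}^{(l)})_{i<j,\ 0\le l\le r}$ lists the derivatives at $t=0$ of a curve of weight matrices. Call an integer polynomial *small* if its degree and the logarithm of the sum of its absolute coefficients are $\operatorname{poly}(n)$.

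Call a small polynomial $U(\mathbf W,\lambda_2,\dots,\lambda_K)$ *admissible* if every substitution of distinct nonzero roots of $\Psi$ for the $\lambda$'s gives a function that

- is homogeneous, of a fixed degree, under $\mathbf W\mapsto c\mathbf W$ for $c>0$, and
- is not identically zero on the jets supported on $\mathcal H$ with $W^{(0)}\in\mathcal V$.

In this subsection and the next, $q$ denotes a bound $\operatorname{poly}(n,d,R)$ that may increase from line to line.

**Lemma S4 (Transfer).** For admissible $U$ there exist $t_0\ge1/\operatorname{poly}(n)$, an entire function $F$ on $\mathbb C^{n\times d}$, and a holomorphic curve $\zeta:\{|t|\le t_0\}\to\mathbb C^{n\times d}$ with the following properties. The curve is real for real $t$, with $\zeta(0)=0$ and $\|\zeta\|_\infty\le1$. For real $X$, let $U[X]$ denote $U$ evaluated at the jet of $W(X+\zeta(t))$ and at the eigenvalues $\lambda_2,\dots,\lambda_K$ belonging to $X$. Then for all $R,s\ge1$:

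1. $|F(X)|\le2^q$ for complex $X$ with $\|X\|_\infty\le R$.
2. $|F(X)|\le2^q|U[X]|$ for $X\in B_R$.
3. $\operatorname{vol}\{X\in B_R:|F(X)|\le2^{-qs}\}\le2^{-s}$.

*Proof.* **Step 1: eliminate the eigenvalues.** Define
$$\Phi(\mathbf W)=\prod_{(k_2,\dots,k_K)}\Big[(\det M)^{\deg U}\,U(\mathbf W,\lambda_{k_2},\dots,\lambda_{k_K})\Big],$$
where the product runs over the at most $n^K$ tuples of distinct indices in $\{2,\dots,n\}$. It is symmetric in the roots of $\Theta$, whose leading coefficient is $\det M$. The total power of $\det M$ is at least the degree in each root. Hence $\Phi$ is an integer polynomial in $\mathbf W$. By admissibility it is homogeneous, and its restriction to jets on $\mathcal H$ is nonzero.

Landau's inequality bounds $|\det M|\prod_k\max(1,|\lambda_k|)$ by the sum of the absolute coefficients of $\Theta$. Each bracket is therefore at most $(2+\|\mathbf W\|_\infty)^{\operatorname{poly}(n)}$ in modulus. By Cauchy's coefficient estimate, $\Phi$ is small. Bounding all brackets but one also gives
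$$|\Phi(\mathbf W)|\le(2+\|\mathbf W\|_\infty)^{\operatorname{poly}(n)}\,|U(\mathbf W,\lambda_2,\dots,\lambda_K)|.\tag{S4}$$

**Step 2: choose an integer jet.** Let $Q=\deg\Phi+1$. There is a jet $\mathbf w$ on $\mathcal H$, with edge entries in $\{1,\dots,Q\}$, at which $\Phi\ne0$. Thus $|\Phi(\mathbf w)|\ge1$. Put
$$w_e(t)=\sum_{l\le r}w_e^{(l)}t^l/l!,\qquad t_0=1/(4Q).$$
For $|t|\le t_0$ we have $|w_e(t)-w_e(0)|\le1/2$. So $\log w_e(t)$ is holomorphic there, with modulus at most $Q+1$.

**Step 3: realize the jet geometrically.** Given squared edge lengths $\ell=(\ell_e)_{e\in\mathcal H}$ near $\mathbf 1$, glue triangles in the plane as follows. Put $z_1=0$, $\theta_1=\pi/3$, and
$$z_{i+1}=z_i+\sqrt{\ell_{i,i+1}}\,(\cos\theta_i,\sin\theta_i),$$
$$\theta_{i+1}=\theta_i+(-1)^i\Big(\pi-\arccos\frac{\ell_{i,i+1}+\ell_{i+1,i+2}-\ell_{i,i+2}}{2\sqrt{\ell_{i,i+1}\ell_{i+1,i+2}}}\Big).$$
Pad with zeros to obtain points in dimension $d\ge2$. For complex points, squared distance means the sum of the squared coordinate differences.

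By the cosine rule, edge $e$ has squared length $\ell_e$. At $\ell=\mathbf 1$, every non-edge has squared length at least $3$. For a small absolute constant $c>0$, the map $z(\ell)$ is holomorphic on $\|\ell-\mathbf 1\|_\infty\le c/n^2$, and the recursions give
$$\|z(\ell)-z(\mathbf 1)\|_\infty=O(n^2\|\ell-\mathbf 1\|_\infty).$$
Taking $c$ small enough, every non-edge has squared length with real part at least $2$ on this polydisc.

For a large $\rho=\operatorname{poly}(n)$, set
$$\ell_e(t)=1-\rho^{-2}\log w_e(t),\qquad\gamma(t)=\rho\,z(\ell(t)),\qquad X_0=\gamma(0),\qquad\zeta=\gamma-X_0.$$
Then $\|X_0\|_\infty\le2n\rho$ and $\|\zeta\|_\infty=O(n^2Q/\rho)\le1$. Moreover,
$$e^{\rho^2}W_e(\gamma(t))=w_e(t)\quad(e\in\mathcal H),\qquad|e^{\rho^2}W_e(\gamma(t))|\le e^{-\rho^2}\quad(e\notin\mathcal H).$$
By Cauchy's estimate, the jet of $e^{\rho^2}W(\gamma(t))$ is within $r!\,t_0^{-r}e^{-\rho^2}$ of $\mathbf w$. The gradient of $\Phi$ is at most $2^{\operatorname{poly}(n)}$ within distance $1$ of $\mathbf w$, and this bound does not depend on $\rho$. A polynomial choice of $\rho$ therefore gives $|\Phi|\ge1/2$ at this jet.

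**Step 4: spread the bound.** Let $F(X)$ be $\Phi$ evaluated at the jet of $W(X+\zeta(t))$. This function is entire. For $\|X\|_\infty\le R$, the jet is bounded by $r!\,t_0^{-r}e^{4d(R+1)^2}$. Smallness of $\Phi$ gives property 1, and (S4) gives property 2.

Homogeneity and Step 3 give
$$|F(X_0)|\ge\tfrac12e^{-\rho^2Q}\ge2^{-\operatorname{poly}(n)}.$$
Apply Lemma S1(a) at $X_0$, with $\mathcal K=B_{R+2n\rho}$ and $\delta=2^{-s}/\operatorname{vol}\mathcal K$. Property 1, used at radius $13(R+2n\rho)$, allows $m=\operatorname{poly}(n,d,R)$. This proves property 3. ∎

### S1.5 Proof of Theorem 3

**Eigengaps.** The polynomial $\Delta$ is admissible by Lemma S2. Since $\Psi'(\lambda_k)=\det M\prod_{l\ne k}(\lambda_k-\lambda_l)$, we have
$$|\Delta|\le2^q\min_{k\le K}(\lambda_{k+1}-\lambda_k).$$
By Lemma S4, $|\Delta|$ and these gaps exceed $2^{-qs}$ outside a subset of $B_R$ of volume at most $2^{-s}$.

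**Comparisons for $L$ and $L_{\rm rw}$.** Fix $f=f_{iAB}$. By Lemma S3(a), $U=|A|^2|B|^2u^\top Nv$ is admissible. When $\Delta\ne0$ we have $U[X]=|A|^2|B|^2\Delta f$, and $|\Delta|\le2^q$. So $|f|>2^{-qs}$ outside a set of volume at most $2^{-s}$.

**Comparisons for $L_{\rm sym}$.** Write $f=\sum_ec_eg_e$, with $c_\emptyset=u^\top v$ and $c_{\{j,k\}}=u_jv_k+u_kv_j$. The matrix $uv^\top+vu^\top$ is nonzero and has zero row sums, so it has a nonzero off-diagonal entry. Its entries are multiples of $(|A||B|)^{-2}$. Hence $n^{-4}\le\|c\|_\infty\le4n$.

*Step 1: a small polynomial for the Wronskian.* Along a curve of weights, $\dot\lambda_k=-\dot\Psi(\lambda_k)/\Psi'(\lambda_k)$, where $\dot\Psi$ has differentiated coefficients. So $\mathcal D=\Delta\,d/dt$ acts on polynomials in $(\mathbf W,\lambda_2,\dots,\lambda_K)$ as a derivation with small coefficients. Put
$$E=2\Delta\prod_iN_{ii},\qquad\xi_\emptyset=1,\qquad\xi_{\{i,j\}}=(P_{ii}P_{jj})^{-1/2}.$$
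For $e=\{i,j\}$,
$$\frac{\dot\xi_e}{\xi_e}=\frac{\mathcal D\Delta}{\Delta^2}-\frac{\mathcal DN_{ii}}{2\Delta N_{ii}}-\frac{\mathcal DN_{jj}}{2\Delta N_{jj}},$$
so $E^2\dot\xi_e/\xi_e$ is a small polynomial. By induction,
$$g_e^{(l)}=\xi_eV_{e,l}/E^{2l+1}\qquad(0\le l\le r),\tag{S5}$$
where $V_{\emptyset,0}=E$, $V_{\{i,j\},0}=N_{ij}E/\Delta$, and
$$V_{e,l+1}=\frac{E^2\dot\xi_e}{\xi_e}V_{e,l}+\frac E\Delta\Big(E\,\mathcal DV_{e,l}-(2l+1)V_{e,l}\,\mathcal DE\Big).$$
Each step adds $\operatorname{poly}(n)$ to the degree and to the logarithmic coefficient size. Thus all $V_{e,l}$ are small, and so is
$$U=\det(V_{e,l})_{e,\ 0\le l<r}=\frac{E^{r^2}\operatorname{Wr}}{\prod_e\xi_e},\qquad\operatorname{Wr}=\det(g_e^{(l)})_{e,\ 0\le l<r}.\tag{S6}$$

*Step 2: $U$ is admissible.* Scaling the weights leaves the roots and the $g_e$ unchanged, and scales $E$ and $\xi_e$ by fixed powers. So (S6) gives homogeneity.

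On any branch, Lemma S3(c) provides $r$ points of $\mathcal V$ at which the evaluation matrix of the $g_e$ is invertible. By Weierstrass approximation, some polynomial curve $[0,1]\to\mathcal V$ passes close enough to these points to preserve invertibility. Along it the $g_e$ are linearly independent analytic functions, so their Wronskian is not identically zero. Since $E\ne0$ on $\mathcal V$, we get $U\ne0$ at some jet on $\mathcal H$.

*Step 3: some derivative of $f$ is large.* Let $\zeta$ be the curve that Lemma S4 assigns to $U$. Outside a subset of $B_{R+1}$ of volume at most $2^{1-s}$, both $|\Delta|$ and $|U[X]|$ are at least $2^{-qs}$. Call such points $X$ *good*.

Fix a good $X$ and consider the curve $X+\zeta(t)$. By (S3) and Cauchy's estimate for $\zeta$, the function $\Delta$ is $2^q$-Lipschitz along it for $0\le t\le t_0/2$. After increasing $q$, we therefore have $|\Delta|\ge2^{-qs}$ for $0\le t\le2^{-qs}$. Since $E=2\Delta^{n+1}\prod_iP_{ii}$, equations (S2) and (S5) give $|g_e^{(l)}|\le2^{qs}$ on this interval, for all $l\le r$.

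Equations (S2) and (S6) give $|\operatorname{Wr}|\ge2^{-qs}$ at $t=0$. Apply Cramer's rule to the system $f^{(l)}(0)=\sum_ec_eg_e^{(l)}(0)$, $0\le l<r$. As $\|c\|_\infty\ge n^{-4}$, some $l<r$ has $|f^{(l)}(0)|\ge2^{-qs}$.

The next derivative is bounded by $2^{qs}$. Hence there are $a,t_1\ge2^{-qs}$, independent of $X$, such that every good $X$ has some $l<r$ with $|f^{(l)}|\ge a$ throughout $[0,t_1]$. Put
$$\epsilon=\frac a2\Big(\frac{2^{-s}t_1}{2r\operatorname{vol}B_{R+1}}\Big)^r\ge2^{-qs}.$$
By Lemma S1(b), or trivially if $l=0$,
$$\big|\{t\in[0,t_1]:|f(X+\zeta(t))|\le\epsilon\}\big|\le2^{-s}t_1/\operatorname{vol}B_{R+1}.$$

*Step 4: average over translations.* Let $\mathcal B=\{X\in B_R:\Delta\ne0,\ |f(X)|\le\epsilon\}$. Translations preserve volume and $\|\zeta\|_\infty\le1$. Splitting the integral into good points and the rest gives
$$t_1\operatorname{vol}\mathcal B=\int_{B_{R+1}}\big|\{t\in[0,t_1]:X+\zeta(t)\in\mathcal B\}\big|\,dX\le3\cdot2^{-s}t_1.$$

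**Union bound.** There are at most $n4^n$ triples $(i,A,B)$, and all bounds above are uniform over them. Replacing $s$ by $s+4n$ and increasing $q$ proves the theorem. ∎

### S1.6 Proof of Lemma 4

We use two facts about a fixed number of real variables (Basu, Pollack and Roy, 2006, Chapters 7 and 11).

- The number of sign vectors realized by a family of polynomials is polynomial in their number and degree.
- The solution set of a first-order formula with rational coefficients can be computed in time polynomial in the formula's length, degrees and coefficient bit sizes.

Here "polynomial" means $\operatorname{poly}(n,d,R,m)$. Put $\tau=2^{-m}$ and $\omega=e^{-4dR^2}$.

**A semialgebraic approximation.** Let $\eta=2^{-m'}$ for a sufficiently large polynomial $m'$. Round the endpoints of the segment and truncate the exponential series. This gives a symmetric zero-diagonal matrix $\tilde W(t)$ of rational polynomials, within $\eta$ of $W(X(t))$ on $[0,1]$. Its entries have polynomial degree and bit size. Tildes denote quantities computed from $\tilde W$.

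For $L_{\rm sym}$, let $\varrho$ approximate $x^{-1/2}$ within $\eta$ on $[1/(2n^2),2/\omega]$. On each dyadic interval $[2^j,2^{j+1})$, use a rounded Taylor polynomial about the midpoint. The series converges with ratio at most $1/3$, so the number of pieces, the degrees and the bit sizes are polynomial. For the other Laplacians put $\varrho=1$. Define
$$\tilde y_i=\varrho(\tilde P_{ii})\,(\tilde\psi_k(i))_{k\le K},\qquad\tilde G_{ij}=\varrho(\tilde P_{ii})\varrho(\tilde P_{jj})\tilde P_{ij},\qquad\tilde f_{iAB}=u^\top\tilde Gv.$$

Let $\mathcal T$ be the set of $t$ at which the first $K$ gaps of $\tilde W(t)$ exceed $\tau/2$. By (S3), we can choose $m'$ so that all gaps have error at most $\tau/4$, and so that $|\tilde f_{iAB}-f_{iAB}|\le\tau/4$ on $\mathcal T$. Consequently:

- Outside $\mathcal T$ we have $\kappa\le\tau$. On $\mathcal T$ the true pipeline is valid.
- On $\mathcal T$, if $|\tilde f_{iAB}|>\tau/2$, then $\tilde f_{iAB}$ has the correct sign. Otherwise $\kappa\le\tau$.

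Membership in $\mathcal T$, and on $\mathcal T$ each condition $\tilde P_{ii}<2^j$ or $\pm\tilde f_{iAB}>\tau/2$, is expressed by a formula in at most $K+3$ variables. The formula states that $\lambda_1<\dots<\lambda_{K+1}$ are the smallest distinct roots of $\tilde\Psi$ and that the first $K$ are simple, and then substitutes $\tilde P=\tilde N/\tilde\Delta$. The determinants involved are bivariate polynomials, computable by interpolation. So each condition defines polynomially many intervals, found in polynomial time.

**Only polynomially many clusters occur.** A cluster formed by an assignment step on the points $\tilde y_i(t)$ is determined by its label and by $K-1$ sign vectors of the form $(\operatorname{sign}(\beta+\langle a,\tilde y_i(t)\rangle))_{i\le n}$.

Split $\mathcal T$ into polynomially many intervals on which the piece of $\varrho$ used for each $i$ is fixed. Each $\tilde\psi_k$ is a multiple of some column $j_k$ of $\operatorname{adj}(\tilde\lambda_k\tilde M-\tilde L)$, and there are at most $n^K$ choices of these columns. For a fixed interval and choice of columns, the sign vectors are among those of
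$$\beta+\varrho(\tilde N_{ii}/\tilde\Delta)\sum_{k\le K}a_k\operatorname{adj}(\lambda_k\tilde M-\tilde L)_{ij_k},\qquad i=1,\dots,n.$$
After multiplication by an even power of $\tilde\Delta$, these are polynomials of polynomial degree in the at most $2K+2$ variables $(t,\lambda,a,\beta)$. Hence only polynomially many index sets occur as clusters, over all $t\in\mathcal T$ and all choices of centers.

**The computation.** Maintain a list $\mathcal F$ of index sets, starting with the $K$ initial singletons. Partition $\mathcal T$ according to the conditions $\pm\tilde f_{iAB}>\tau/2$, for all $i$ and all distinct $A,B\in\mathcal F$. On each resulting interval, simulate Lloyd's algorithm from these signs until one of three things happens.

- If it terminates, label the interval with its output.
- If it needs a comparison with $|\tilde f_{iAB}|\le\tau/2$, mark the interval unresolved.
- If it creates a nonempty cluster outside $\mathcal F$, add that cluster to $\mathcal F$ and restart the procedure.

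By the preceding count, there are polynomially many restarts. Finally, mark $[0,1]\setminus\mathcal T$ unresolved. On a resolved interval every comparison has its true sign, so the label is correct. ∎

### S1.7 Proof of Theorem 2

We show that each of finitely many requirements fails with probability $O(2^{-s})$. Increasing $s$ by a constant then gives the statement. By Gaussian tail bounds, $\|X\|_\infty\le\operatorname{poly}(n,d,\Lambda,s)$ except with probability $2^{-s}$. The density of $X$ is at most $\Lambda^{nd}$.

**Parts (a) and (b).** Let $\mathbb P_0$ be the law of $X$ when $\mu=0$. Theorem 3, with the tail and density bounds, gives a polynomial $m(k)=\operatorname{poly}(n,d,\Lambda,k)$ such that $m(k)\ge k$ and
$$\mathbb P_0(\kappa(X)\le2^{-m(k)})\le2^{-k}.$$
Fix a pair $C_a,C_b$. Under $\mathbb P_0$, the statistic $T\sim\Gamma$ is independent of the path, and $X=X'(T)$. Hence
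$$\mathbb E_0\,\Gamma\{\phi:\kappa(X'(\phi))\le2^{-m(k)}\}\le2^{-k}.\tag{S7}$$

For an integer $k\ge1$, consider four events.

1. $T\in S$ and $\Gamma(S)\le2^{-k}$.
2. $T\in S$ and $|p-\alpha|\le2^{-k}$.
3. $T\le\sigma\|\nu\|2^{-k}$.
4. For some integer $b\ge1$, $\ \Gamma\{\phi:\kappa(X'(\phi))\le2^{-m(2k+2b+6)}\}>2^{-k-b-6}$.

Under $\mathbb P_0$, event 1 has probability at most $2^{-k}$, by conditioning on the path. Event 2 has probability at most $2^{1-k}$, because $p$ is uniform given selection. Event 3 has probability at most $2^{-k}$, because the $\chi_d$ density is at most $1$. By (S7) and Markov's inequality, event 4 has probability at most $\sum_b2^{-k-b}=2^{-k}$.

Let $\mathcal E$ be the union of these events over the at most $3^n$ pairs. Cauchy–Schwarz, applied to the Gaussian likelihood ratio, gives
$$\mathbb P_\mu(\mathcal E)\le e^{\|\mu\|_F^2/(2\sigma^2)}\,\mathbb P_0(\mathcal E)^{1/2}\le e^{nd\Lambda^4/2}\big(5\cdot3^n2^{-k}\big)^{1/2}.$$
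This is at most $2^{-s}$ for some $k=\operatorname{poly}(n,d,\Lambda,s)$.

Work outside $\mathcal E$, with any selected pair. Gaussian concentration gives $\Gamma((\phi_m,\infty))\le e^{-m}$. Once Algorithm 1 reaches a stage $m\ge m(2k+2b+6)$, Lemma 4 gives
$$\Gamma(Z)\le2^{-k-b-5},\qquad\Gamma(S^-)\ge\Gamma(S)-\Gamma(Z)\ge2^{-k-1}.$$
The numerical errors are at most $2^{-2k-2b-6}$, so the stopping rule is met.

Each stage up to this one has polynomial cost. Indeed, $\|X'(\phi)-X\|_\infty\le|\phi-T|$ and $T\le2\sqrt d\,\|X\|_\infty$, so the segment lies in a cube of polynomial radius. Excluding event 3 lets us compute $\pi$ from polynomially many digits. The $\chi_d$ distribution function is $1$-Lipschitz, and its Taylor series evaluates it on $[0,\sqrt d+\sqrt{2m}]$ to polynomially many bits in polynomial time. This proves (a).

For (b), run the algorithm with $b=1,2,\dots$ until the returned interval excludes $\alpha$. Outside event 2, this happens by $b=k+1$.

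**Part (c).** By Lemmas S2 and S3(a,b), the following polynomials are admissible:
$$\Delta,\qquad\det N_{II}\ \ (|I|=K),\qquad|A|^2|B|^2u^\top Nv\ \ (\text{all }i\text{ and }A\ne B).$$
There are $2^{O(n)}$ of them, and none involves derivatives of $W$. By property 3 of Lemma S4 and a union bound, all their entire functions satisfy
$$|F(X)|\ge2^{-\operatorname{poly}(n,d,\Lambda,s)}$$
at the observed $X$, except with probability $O(2^{-s})$. The rest of the argument is deterministic, so it holds for all $X^1$ at once.

Put $X(t)=X+t(X^1-X)$. By Jensen's formula and property 1, each function $F(X(t))$ has at most
$$\log_2\frac{\max_{|t|=2}|F(X(t))|}{|F(X)|}\le\operatorname{poly}(n,d,\Lambda,R,s)$$
zeros in $|t|\le1$. By property 2, the same bound holds for the zeros of the corresponding $U[X(t)]$ on $[0,1]$.

Cut $[0,1]$ at the zeros of $\Delta$ and of the $\binom nK$ minors $\det N_{II}$. This makes polynomially many cuts. On each remaining open interval, the points $y_i(t)=(\psi_k(i))_{k\le K}$ can be chosen continuously. Every determinant of $K$ of them is nonzero, since its square is $\det P_{II}$, and so has constant sign.

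These determinant signs determine the set of vectors $(\operatorname{sign}\langle a,y_i\rangle)_{i\le n}$, $a\in\mathbb R^K$, because a chirotope determines its covectors (Björner et al., 1999, Chapter 3). That set has $O(n^K)$ elements. The first coordinate of $y_i$ is nonzero and independent of $i$, so it includes the sign vectors of all affine functions of the $y_i$.

Each Lloyd cluster is determined by its label and $K-1$ such vectors. On the interval, all index sets used by the algorithm therefore belong to one family of $n^{O(K^2)}$ sets, including the initial singletons. Cut the interval again at the zeros of $f_{iAB}$, for all $i$ and all distinct $A,B$ in this family. This adds polynomially many cuts. Between consecutive cuts every comparison that Lloyd's algorithm can make has constant sign, so its output is constant.

Applying this to the segments from $X$ to $X'(0)$ and from $X$ to $X'(R)$ bounds the number of components of $S\cap[0,R]$. ∎
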